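\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{property}{Property}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\cost}{\mathsf{cost}}
\newcommand{\rev}{\mathsf{rev}}
\newcommand{\bad}{\mathsf{bad}}
\newcommand{\agr}{\mathsf{agr}}

\title{Hierarchical Clusterings of Unweighted Graphs:\\ A Dichotomy and a One-Third Barrier}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask for which unweighted similarity graphs, and for which objective functions, an optimal hierarchical clustering can be computed. For Dasgupta's objective we classify all classes of $H$-free graphs. An optimal tree can be found in polynomial time if $H$ is an induced subgraph of $P_3$ or of its complement, and finding one is NP-hard for every other $H$. In particular, the problem is NP-complete on cographs, already on joins of two cluster graphs.

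We also show that even a rough resemblance to an optimal tree is hard to obtain. In expectation, a random tree resolves one third of the vertex triples as an optimal tree does. Unless $\mathrm{P}=\mathrm{NP}$, no polynomial-time algorithm guarantees a fraction $1/3+\varepsilon$, for any fixed $\varepsilon>0$. For Dasgupta's objective this barrier holds in every class that is defined by finitely many forbidden induced subgraphs and has $2^{\Omega(n^2)}$ members on $n$ vertices, which covers every hard $H$ except $P_4$. On unweighted graphs made of equal cliques joined by a matching, it holds for every objective that is admissible in the sense of Cohen-Addad, Kanade, Mallmann-Trenn and Mathieu.
\end{abstract}

\section{Introduction}

A hierarchical clustering splits a data set recursively, and is recorded as a rooted binary tree with the data points at its leaves. Dasgupta~\cite{Das16} made the choice of tree an optimization problem by charging each pair of points its similarity times the size of the smallest cluster containing both. We call this the DC objective. He proved that minimizing it is NP-hard for weighted similarities. The optimal cost can be approximated within $O(\sqrt{\log n})$~\cite{CC17,CKMM19}, but not within a constant under the small-set expansion hypothesis~\cite{CC17,RP16}. Cohen-Addad, Kanade, Mallmann-Trenn and Mathieu~\cite{CKMM19} placed DC in an infinite family of \emph{admissible} objectives, those that recover the correct trees on ultrametric inputs; see also~\cite{AT26}.

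H{\o}gemo, Paul and Telle~\cite{HPT20} proved that DC remains NP-hard on unweighted graphs. They observed that it is trivial on co-bipartite graphs, asked which other graphs are tractable, and began to study how optimal trees behave under joins. Caterpillars and some related trees were later shown to be tractable~\cite{HBBPT21}. The hardness result leaves three ways out: restrict the graph, accept a tree that only resembles an optimal one, or change the objective. In this paper we examine all three.

We first restrict the graph. A graph is $H$-free if it has no induced copy of $H$, and classifying a problem on all such classes is a standard measure of how well it is understood, as for coloring in~\cite{KKTW01}. We give this classification for DC (Theorem~\ref{thm:dichotomy}). The problem is polynomial when $H$ is an induced subgraph of $P_3$ or $\overline{P_3}$, that is, on cluster graphs and complete multipartite graphs. It is NP-hard for every other $H$. The least expected case is $H=P_4$. The $P_4$-free graphs, or cographs, are built from single vertices by disjoint unions and joins, and problems such as coloring and maximum cut are easy on them. Yet DC is NP-complete on the join of just two cluster graphs, although optimal trees of both are obvious (Theorem~\ref{thm:cographs}).

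Next we relax the goal. The user of a clustering reads the tree, so we ask how much of an optimal tree can be recovered. We measure this by the fraction of triples of points for which the two trees agree on the pair that stays together longest. A random tree achieves $1/3$ without reading the input. We show that guaranteeing $1/3+\varepsilon$ is NP-hard, even when the output is compared with the optimal tree closest to it (Theorem~\ref{thm:barrier}). For DC this \emph{one-third barrier} holds on bipartite graphs, on split graphs, and on complements of graphs without short odd cycles. It therefore holds in every class with finitely many forbidden induced subgraphs and $2^{\Omega(n^2)}$ members. Finiteness cannot be dropped, because of the co-bipartite graphs. The barrier concerns the shape of exact optima, and makes no claim about approximating their cost.

Finally we change the objective. The barrier holds for \emph{every} admissible objective, on unweighted graphs consisting of equal cliques joined by a matching. We assume nothing about how fast the objective grows, or even that it is computable. This is the most delicate part, as some admissible objectives are governed by the top split and others by the smallest clusters. Our tool is a decomposition of an arbitrary admissible objective into two parts, one of which can be bounded on the graph and the other on its complement (Lemma~\ref{lem:decomp}). An earlier hardness result for a particular admissible objective other than DC is that of Moulton, Spillner and Wu~\cite{MSW18}, who treat a minimum evolution criterion on weighted inputs.

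Hardness of approximating a solution, as opposed to its value, goes back at least to~\cite{KS99,FLN00}, and our last step is the pruning argument for membership comparable sets~\cite{BKS95,Ogi95}. The constant $1/3$ also appears in the work of Chatziafratis and Makarychev~\cite{CM23}. Their problem is different: the input is a list of desired triples, and the goal is to satisfy many of them.

\section{Preliminaries}

An \emph{HC-tree} of a set $V$ is a rooted full binary tree with leaf set $V$. We identify a node with the set of leaves below it, called a \emph{cluster}. The two children $(A,B)$ of a node form a \emph{split}. We write $xy|z$ if some cluster contains $x$ and $y$ but not $z$; every triple is resolved in exactly one of three such ways. For $R\subseteq V$, the tree induced on $R$ is $T_R$. A \emph{random transversal} of disjoint sets picks one element from each, uniformly and independently. We write $[k]=\{1,\dots,k\}$, and also use square brackets for the indicator of a statement.

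Let $w$ assign real weights to the pairs of $V$. A graph is identified with its $0/1$ weights. For a symmetric function $g$ on pairs of positive integers, let
$$\cost_g(w,T)=\sum_{\text{splits }(A,B)} w(A,B)\,g(|A|,|B|),$$
where $w(A,B)$ is the total weight between $A$ and $B$. A tree is \emph{optimal} if it minimizes this cost. The DC objective is $g(a,b)=a+b$, and it is meant whenever no objective is named.

\begin{definition}[Admissible objective]
A symmetric real function $g$ is \emph{admissible} if it is strictly increasing in each argument and all HC-trees of the clique $K_n$ have the same cost $\kappa(n)$, for every $n$.
\end{definition}

By~\cite[Theorem 3.4]{CKMM19}, this is equivalent to the original definition by ultrametrics. The second condition says that $\kappa(1)=0$ and
\begin{equation}\label{eq:kappa}
ab\,g(a,b)=\kappa(a+b)-\kappa(a)-\kappa(b).
\end{equation}
Adding a constant to $g$, or to all weights, does not change the optimal trees. Every subtree of an optimal tree is optimal for its own leaves. As in~\cite{Das16,HPT20}, minimizing on $G$ is the same as maximizing on $\overline G$.

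We use the known expression of DC by triples~\cite{MW17,WW18}. Let $\rev(w,T)=\sum_{xy|z}w_{xy}$, summed over all triples. In a graph $G$, call a triple $xy|z$ \emph{bad} if $xy$ is not an edge, and let $\bad(G,T)$ count the bad triples.

\begin{property}\label{prop:triples}
Minimizing DC is equivalent to maximizing $\rev(w,T)$, and on a graph to minimizing $\bad(G,T)$.
\end{property}

\begin{proof}
The smallest cluster containing $x$ and $y$ has size $|V|-|\{z:xy|z\}|$. Moreover $\rev(G,T)+\bad(G,T)=\binom{|V|}{3}$.
\end{proof}

\emph{True twins} are vertices with the same closed neighborhood.

\begin{property}\label{prop:twins}
Let $V(G)$ be partitioned into classes of true twins, and let $R$ be a random transversal. Obtain $\widehat T_R$ from $T_R$ by expanding each leaf into any tree on its class. Then $\mathbb E\,\bad(G,\widehat T_R)\le\bad(G,T)$. In particular, some optimal tree has every class as a cluster.
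\end{property}

\begin{proof}
A triple with two vertices in one class is not bad in $\widehat T_R$. For any three distinct classes, the expected number of bad triples across them in $\widehat T_R$ equals their number in $T$.
\end{proof}

The next lemma is a version of the rotation lemma of~\cite{HBBPT21} that holds for all admissible objectives. Let $\alpha(A,B)=w(A,B)/(|A||B|)$.

\begin{lemma}\label{lem:rotation}
Let $T$ be optimal for $w$ under an admissible $g$. If $(A,B)$ is a split and $B$ splits as $(B_1,B_2)$, then $\alpha(B_1,B_2)\ge\min\{\alpha(A,B_1),\alpha(A,B_2)\}$.
\end{lemma}

\begin{proof}
Suppose that $\alpha(A,B_1)\ge\alpha(A,B_2)>\alpha(B_1,B_2)$. Shift all weights so that $w(A,B_2)=0$, and rotate the tree so that $A$ and $B_1$ become siblings. The multiplier of $w(A,B_1)\ge0$ decreases, and the multiplier of $w(B_1,B_2)<0$ strictly increases. So the cost drops, a contradiction.
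\end{proof}

Let $\agr(T,T')$ be the fraction of triples that $T$ and $T'$ resolve in the same way. If $T'$ is uniformly random, its expectation is $1/3$.

\begin{definition}[One-third barrier]
The \emph{score} of an HC-tree $T'$ of $G$ is the maximum of $\agr(T,T')$ over the optimal trees $T$. A graph class has the \emph{one-third barrier} for $g$ if the following holds for every fixed $\varepsilon>0$. A polynomial-time algorithm achieving score at least $1/3+\varepsilon$ on every graph of the class implies $\mathrm P=\mathrm{NP}$, and a randomized one achieving this in expectation implies $\mathrm{RP}=\mathrm{NP}$.
\end{definition}

We prove the barrier by polynomial-time Turing reductions from 3SAT, and NP-hardness of finding a tree is meant in this sense.

\section{Joins of Cluster Graphs}

A \emph{cluster graph} is a disjoint union of cliques. Let $G$ be the join of a red and a blue cluster graph, so that every red vertex is adjacent to every blue vertex. By Property~\ref{prop:twins} we may restrict attention to trees in which each of the given cliques is a cluster. Call a node \emph{high} if it is a union of one or more of these cliques. For a node $t$, let $r(t)$ and $b(t)$ count its red and blue vertices, and let $t'$ be its sibling. Define
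$$\Psi(T)=\sum_{t\text{ high, not the root}} b(t')\,\bigl(r(t)-b(t)\bigr)^2 .$$

\begin{lemma}\label{lem:join}
The difference $2\,\bad(G,T)-\Psi(T)$ is the same for all trees in which the cliques are clusters.
\end{lemma}

\begin{proof}
A monochromatic triple is bad exactly when it meets three cliques, whatever the tree. Any other bad triple $xy|z$ has $x,y$ in distinct cliques of one color and $z$ of the other color. The sum
$$\sum_{t\text{ high, not the root}}\bigl(b(t')r(t)^2+r(t')b(t)^2\bigr)$$
counts each of these twice. It also counts the ordered choices $(x,y,z)$ with $x,y$ in one clique and $z$ of the other color, whose number is fixed. Let $f(r,b)=rb^2-b^3/3$. For high siblings with counts $(r_1,b_1)$ and $(r_2,b_2)$, expansion gives
\begin{multline*}
b_2r_1^2+r_2b_1^2+b_1r_2^2+r_1b_2^2=b_2(r_1-b_1)^2+b_1(r_2-b_2)^2\\
+f(r_1+r_2,b_1+b_2)-f(r_1,b_1)-f(r_2,b_2).
\end{multline*}
Summed over the tree, the terms in $f$ telescope to a constant.
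\end{proof}

This one identity gives both an algorithm and a hardness result.

\begin{theorem}\label{thm:easy}
A DC-optimal tree of a cluster graph or of a complete multipartite graph can be found in polynomial time.
\end{theorem}

\begin{proof}
In a cluster graph, all trees having the cliques as clusters cost the same, and they are optimal by Property~\ref{prop:twins}.

In a complete multipartite graph, number the vertices of each part $1,2,\dots$, and let $L_j$ be the set of vertices numbered $j$. Take any tree in which every $L_j$ and every $L_1\cup\dots\cup L_j$ is a cluster. A triple inside one part is always bad, and a triple meeting three parts never is. So it suffices to show that the tree induced on any two parts is optimal for those parts.

Color the two parts red and blue, with $r\ge b$ vertices, and regard each vertex as a clique. In the induced tree, the first $b$ red leaves contribute $1$ each to $\Psi$, the other red leaves contribute $b$ each, and all remaining nodes contribute $0$. Thus $\Psi=b(1+r-b)$.

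We claim that every tree with $r$ red and $b$ blue leaves has $\Psi\ge b(1+r-b)$, whether or not $r\ge b$. This holds for a single leaf. Otherwise, let the children of the root have counts $(r_i,b_i)$, and put $d_i=r_i-b_i$. Integers satisfy $d_i^2\ge d_i$, so by induction
$$\Psi\ge b_2d_1^2+b_1d_2^2+b_1(1+d_1)+b_2(1+d_2)\ge(b_1+b_2)(1+d_1+d_2).$$
Lemma~\ref{lem:join} finishes the proof.
\end{proof}

\begin{theorem}\label{thm:cographs}
Deciding whether a graph has an HC-tree of DC-cost at most a given bound is NP-complete on joins of two cluster graphs, and hence on cographs.
\end{theorem}

\begin{proof}
Membership in NP is clear. We reduce from \textsc{3-Partition}, which is NP-complete with numbers in unary~\cite{GJ79}. We are given $m\ge2$ and integers $r_1,\dots,r_{3m}$ in $(B/4,B/2)$ with sum $mB$, and must divide them into $m$ groups of sum $B$. Take red cliques of sizes $r_1,\dots,r_{3m}$ and $m$ blue cliques of size $B$. We show that the minimum of $\Psi$ is at most $B\sum r_i^2$ exactly when the division exists. By Property~\ref{prop:triples} and Lemma~\ref{lem:join}, this bound translates into a bound on the cost, computable by evaluating any one tree.

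Given a division, attach the red cliques of each group one at a time above their own blue clique, and combine the resulting $m$ trees arbitrarily. A red clique contributes $Br_i^2$. Every other high node has an entirely red sibling or satisfies $r(t)=b(t)$, so it contributes $0$.

Conversely, take an optimal tree in which the cliques are clusters, and suppose $\Psi\le B\sum r_i^2$. No monochromatic cluster contains two cliques. Indeed, a maximal such cluster would have no edges between its children, while its sibling would have edges to both, contrary to Lemma~\ref{lem:rotation}. Hence the sibling of each red clique contains a blue clique, and the red cliques alone contribute at least $B\sum r_i^2$. It follows that each such sibling contains exactly one blue clique, and that all other terms of $\Psi$ vanish.

Consider the $m$ maximal clusters containing exactly one blue clique. They are disjoint, and they cover the red cliques, since the parent of a red clique contains exactly one blue clique. If $t$ is one of them, then $b(t')>0$ by maximality. The term of $t$ vanishes, so $r(t)=b(t)=B$. This gives the division.
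\end{proof}

\section{The One-Third Barrier}

We first build a weighted instance whose optimal trees reveal which of several formulas is satisfiable. We then pass to unweighted graphs, and use a tree of score above $1/3$ to discard one formula. Throughout, $k\ge4$ is a constant and $\pi$ ranges over the permutations of $[k]$.

\begin{lemma}\label{lem:weighted}
Given 3-CNF formulas $\varphi_\pi$, one for each $\pi$, we can compute in polynomial time a set, divided into equal parts $Z_0,Z_1,\dots,Z_k$, and polynomially bounded nonnegative integer weights $w$ on its pairs, with the following property. Suppose that $\varphi_\pi$ is the only satisfiable formula, and that $T$ is optimal for $w$ under some admissible objective. Then $xy|z$ holds in $T$ whenever $x\in Z_a$, $y\in Z_b$, $z\in Z_c$, where $a,b,c\in[k]$ are distinct and $\pi(c)>\pi(a),\pi(b)$.
\end{lemma}

\begin{proof}
\emph{Step 1: a coloring problem.} Using standard list-coloring gadgets, we build a graph $J$ with disjoint cliques $p_1,\dots,p_k$ and $z_1,\dots,z_k$. We consider proper $k$-colorings in which $p_i$ has color $i$. A vertex can then be confined to a list of colors by joining it to suitable $p_i$.

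To forbid that $x$ has color $a$ while $o$ has color $i$, choose distinct colors $d,e\notin\{a,i\}$, and join $x$ to $o$ by a path whose three inner vertices have the lists $\{a,d\},\{d,e\},\{e,i\}$. If $x$ has color $a$, the inner colors are forced to be $d,e,i$. Otherwise they can be $a,d$ and either of $e,i$. So exactly the stated pair of colors is forbidden. To forbid that $x_1,\dots,x_j$ have colors $a_1,\dots,a_j$ simultaneously, where $j\le k$, add a vertex $o$ with list $[j]$. For each $i\in[j]$, forbid that $x_i$ has color $a_i$ while $o$ has color $i$.

For each $\pi$, add a vertex $s_\pi$ and one vertex for each variable of $\varphi_\pi$, all with list $\{1,2\}$, read as true and false. Forbid that $z_1,\dots,z_{k-1}$ have colors $\pi(1),\dots,\pi(k-1)$ while $s_\pi$ is false. For each clause of $\varphi_\pi$, forbid that $s_\pi$ is true while the clause is false. Now a coloring that gives every $z_i$ the color $\pi(i)$ exists if and only if $\varphi_\pi$ is satisfiable.

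\emph{Step 2: a set system.} Let $U$ be a disjoint union of \emph{groups} of $k$ elements, in which some elements are labeled by vertices of $J$:
\begin{itemize}
\item for each edge $xy$ of $J$, a group with two elements labeled $x$ and $y$;
\item one group $\{y_1,\dots,y_k\}$, with $y_i$ labeled $p_i$;
\item $t$ \emph{heavy} groups, each labeled $z_1,\dots,z_k$, where $t=k(|E(J)|+1)+1$.
\end{itemize}
Let $Z_i$, for $i\in[k]$, consist of the heavy elements labeled $z_i$. Let $Z_0$ consist of the non-heavy elements and one new element $u_0\notin U$. All parts have size $t$.

Take the partition of $U$ into groups and, for every two elements with the same label, the partition obtained from it by exchanging those two elements. Let $D$ be the number of partitions taken, and let $\mathcal R$ be the multiset of all their members. A map $\chi:U\to[k]$ is \emph{valid} if it is bijective on each $R\in\mathcal R$ and $\chi(y_i)=i$ for all $i$. Being bijective on all of $\mathcal R$ means being bijective on the groups and equal on equal labels. So valid maps induce colorings of $J$ as in Step 1, and each such coloring extends to a valid map.

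\emph{Step 3: the weights.} For $S\subseteq U$ let
$$q(S)=\sum_{R\in\mathcal R}\binom{|S\cap R|}{2}+\sum_{i<k}[\,y_{i+1}\in S,\ y_i\notin S\,].$$
We can write $q(S)=\sum_{u\in S}q_u+\sum_{\{u,v\}\subseteq S}q_{uv}$ with integers $0\le q_u\le1$ and $-1\le q_{uv}\le D$. Put $N=|U|$ and $W=(D+1)N+1$. Define $w_{uv}=D-q_{uv}$ and $w_{u_0u}=W-q_u$ for $u,v\in U$.

Let $T$ be optimal under an admissible $g$. Suppose a split $(A,B)$ has $u_0\in A$, and $B$ splits as $(B_1,B_2)$. Since $|A|<N$, both $\alpha(A,B_i)$ exceed $D+1\ge\alpha(B_1,B_2)$, contrary to Lemma~\ref{lem:rotation}. So $T$ is obtained from $u_0$ by attaching the elements of $U$ one at a time, in some order $u_1,\dots,u_N$. Let $S_j=\{u_1,\dots,u_j\}$. The weight inside $S_j\cup\{u_0\}$ is $jW+D\binom j2-q(S_j)$, and the pairs joining $u_j$ to earlier elements have multiplier $g(j,1)$. Summation by parts shows that the cost of such a tree is a constant plus
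$$\sum_{j<N}\bigl(g(j+1,1)-g(j,1)\bigr)\,q(S_j),$$
where every coefficient is positive.

We have $\sum_R|S_j\cap R|=Dj$. By strict convexity, the first sum in $q(S_j)$ is therefore at least its value when the numbers $|S_j\cap R|$ differ by at most one, with equality only then. As $\varphi_\pi$ is satisfiable, a valid map exists. Sorting $U$ by it attains this lower bound for every $j$ and makes the second sum zero. Hence the optimal order does the same.

In particular, $S_{iN/k}$ meets every $R$ in exactly $i$ elements, and $y_1,\dots,y_k$ appear in this order. So $\chi(u_j)=\lceil jk/N\rceil$ is valid. Since $\varphi_\pi$ is the only satisfiable formula, $\chi$ equals $\pi(i)$ on $Z_i$. In the triple $x,y,z$ of the statement, $z$ is thus attached last.
\end{proof}

\begin{definition}[Encoding]
Let $w$ be weights on a set $Y$. A \emph{$g$-encoding} of $w$ is an unweighted graph $G$ with disjoint \emph{blocks} $V_u\subseteq V(G)$, $u\in Y$, of equal size, such that:
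\begin{enumerate}
\item the blocks cover at least a fraction $1-1/k$ of $V(G)$;
\item for every tree $T$ that is optimal for $G$ under $g$, a random transversal of the blocks induces, with probability at least $1-1/k$, a tree that is optimal for $w$ under some admissible objective.
\end{enumerate}
\end{definition}

We prove the following lemma in Section~\ref{sec:enc}.

\begin{lemma}\label{lem:enc}
Fix $k$ and $\ell\ge3$. For every admissible $g$ and integer $L\ge1$ there is an integer $M$ with $L<M\le2L$ for which the following holds. Let $w$ be nonnegative integer weights on $r\ge3$ elements, of total weight $m\ge1$, with $r^2m\le L$. From $w$ and $M$ we can construct, in time polynomial in $L$ and without evaluating $g$:
\begin{enumerate}
\item[(a)] a $g$-encoding that consists of equal cliques joined by a matching;
\item[(b)] if $g$ is DC, a bipartite encoding and a split encoding;
\item[(c)] if $g$ is DC, an encoding whose complement has no odd cycle of length at most $\ell$.
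\end{enumerate}
For any other $M$ with $L<M\le 2L$, the constructions still give graphs of these types.
\end{lemma}

\begin{theorem}\label{thm:barrier}
\begin{enumerate}
\item[(i)] For every admissible objective, the unweighted graphs consisting of equal cliques joined by a matching have the one-third barrier.
\item[(ii)] Let $\mathcal H$ be a finite set of graphs that has no bipartite member, or no split member, or no co-bipartite member. Then the $\mathcal H$-free graphs have the one-third barrier for DC.
\end{enumerate}
\end{theorem}

A hereditary class has $2^{\Omega(n^2)}$ labeled $n$-vertex members exactly when it contains all bipartite, all split, or all co-bipartite graphs~\cite{Ale92,BT97}. So (ii) covers precisely the finitely defined classes of that size.

\begin{proof}
Each class in question contains one of the types of graph in Lemma~\ref{lem:enc}. This needs comment only when $\mathcal H$ has no co-bipartite member. In that case let $\ell$ be the largest order of a member, or $3$ if that is larger. The complement of every member has an odd cycle of length at most $\ell$, so the graphs in (c) are $\mathcal H$-free.

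Suppose an algorithm achieves score $1/3+\varepsilon$ on the class, and fix $k\ge\max\{4,20/\varepsilon\}$. Given $k!$ formulas $\varphi_\pi$, build $w$ by Lemma~\ref{lem:weighted} and an encoding $G$ of $w$ by Lemma~\ref{lem:enc}, assuming for now that $M$ is known. Let $T'$ be the output on $G$.

Give a vertex of $V_u$ the \emph{type} $i$ if $u\in Z_i$ with $i\in[k]$. Call a triple \emph{good} if its vertices have three distinct types. In a random triple, each vertex lacks a type with probability at most $2/k$, and each pair shares a type with probability at most $1/k$. So the triple is good with probability at least $1-9/k$.

A permutation $\sigma$ \emph{predicts} $xy|z$ for a good triple if the type of $z$ has the largest value under $\sigma$. Let $s(\sigma)$ be the fraction of good triples on which $T'$ agrees with this prediction. The mean of $s(\sigma)$ over all $\sigma$ is exactly $1/3$.

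Suppose $\varphi_\pi$ is the only satisfiable formula. A random good triple can be sampled by choosing three blocks and taking their vertices in a random transversal. So every optimal tree of $G$ agrees with $\pi$ on at least a fraction $1-1/k$ of the good triples. The score of $T'$ is therefore at most $s(\pi)+10/k$, which gives $s(\pi)\ge1/3+\varepsilon/2$. Consequently a permutation $\sigma$ minimizing $s$ is not $\pi$. In all cases, then, if one of the $k!$ formulas is satisfiable, one remains so after we discard $\varphi_\sigma$.

To decide a 3-CNF formula, start with a list containing only that formula. For each variable in turn, replace every formula in the list by its two restrictions. Then, while the list has at least $k!$ members, choose $k!$ of them and discard one as above. The list stays of constant length, and contains a satisfiable formula if and only if the input is satisfiable. At the end, accept if some member has become true.

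No formula in the list is longer than the input, so a single polynomially bounded $L$ serves the whole run. We execute the procedure once for each $M$ with $L<M\le2L$, and accept if any run does. No run accepts an unsatisfiable formula, and the run with the right $M$ accepts every satisfiable one. Thus $\mathrm P=\mathrm{NP}$.

For a randomized algorithm, average each $s(\sigma)$ over polynomially many independent outputs. These averages still have mean $1/3$ over $\sigma$. By Hoeffding's inequality, the average for $\pi$ exceeds $1/3$ except with exponentially small probability. The error is one-sided, so $\mathrm{RP}=\mathrm{NP}$.
\end{proof}

\begin{theorem}\label{thm:dichotomy}
Let $H$ be a graph. If $H$ is an induced subgraph of $P_3$ or $\overline{P_3}$, a DC-optimal tree of an $H$-free graph can be found in polynomial time. Otherwise finding one is NP-hard, and if also $H\ne P_4$, the $H$-free graphs have the one-third barrier.
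\end{theorem}

\begin{proof}
The $P_3$-free graphs are the cluster graphs, and the $\overline{P_3}$-free graphs are the complete multipartite graphs. Theorem~\ref{thm:easy} covers both, and Theorem~\ref{thm:cographs} covers $H=P_4$. By Theorem~\ref{thm:barrier}(ii), it remains to consider an $H$ that is bipartite, co-bipartite and split. Such a graph is covered by two cliques of size at most two. If it has four vertices, it is $2K_2$, $P_4$ or $C_4$, and only $P_4$ is split. If it has fewer, it is an induced subgraph of $P_3$ or $\overline{P_3}$.
\end{proof}

The conditions on $H$ are invariant under complementation, so the same classification holds for maximizing DC on dissimilarity graphs.

\section{The Encodings}\label{sec:enc}

We now prove the three parts of Lemma~\ref{lem:enc}.

\subsection{Cliques Joined by a Matching}

The natural encoding replaces each element by a large clique and each unit of weight by an edge. We must show that optimal trees keep the cliques intact. For an arbitrary objective, the gain from placing the two ends of a single edge next to each other can be comparable to the loss from breaking a clique, however large the cliques are. The following decomposition separates this effect from the rest.

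\begin{lemma}\label{lem:decomp}
Let $g$ be admissible and $L\ge1$. There are an integer $M$ with $L<M\le2L$, a constant $\beta$, symmetric functions $g^-,g^+$ with $g=\beta+g^-+g^+$, and a nondecreasing function $h\ge0$, such that:
\begin{enumerate}
\item all HC-trees of a clique have the same cost under $g^-$;
\item $g^-\le0$, and $g^-(a,b)=0$ whenever $M$ divides both $a$ and $b$;
\item $h(M)=0<h(2M)$, and with $n=a+b$,
$$2h(n)\le g^+(a,b)\le \frac{n(n+1)}{ab}\,h(n).$$
\end{enumerate}
\end{lemma}

\begin{proof}
Subtract $\beta=g(L,L)$ from $g$, so that $g(L,L)=0$, and let $\kappa$ be as in~\eqref{eq:kappa} for the new $g$. Let $\mu$ be the minimum of $\kappa(n)/n$ over $n\le2L$. For $n>2L$ we have $g(L,n-L)>0$, hence $\kappa(n)>\kappa(L)+\kappa(n-L)$. By induction, $\kappa(n)\ge\mu n$ for all $n$. For $n<L$ we have $g(n,n)<0$, hence $\kappa(2n)<2\kappa(n)$, so $n$ does not attain the minimum. Finally, $\kappa(2L)=2\kappa(L)$. Thus some $M$ with $L<M\le2L$ satisfies $\kappa(M)=\mu M$.

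Let $\kappa^-(n)$ be the minimum of $\sum_i\kappa(x_i)$ over all ways of writing $n$ as a sum of one or more positive integers $x_i$. Put $\kappa^+=\kappa-\kappa^-\ge0$, and define $g^\pm$ from $\kappa^\pm$ by~\eqref{eq:kappa}. Item 1 follows by telescoping. The function $\kappa^-$ is subadditive, and $\kappa^-(n)=\mu n$ for all multiples $n$ of $M$. This gives item 2. It also gives $\kappa^+(M)=0$ and $\kappa^+(2M)=M^2g(M,M)>0$.

Put $h(n)=\kappa^+(n)/(n(n+1))$. To see that $h$ is nondecreasing, take parts $x_i$ attaining $\kappa^-(n)$ and any binary tree with these parts as leaves. Then
$$\kappa^+(n)=\kappa(n)-\sum_i\kappa(x_i)=\sum_{\text{splits}}ab\,g(a,b),$$
where $a,b$ are the total sizes of the two sides of a split. Increase one part by $1$, choosing the $i$th with probability $x_i/n$. The same sum for the new parts is at most $\kappa^+(n+1)$. If the chosen part lies on the side of size $a$, the term of that split becomes $(a+1)b\,g(a+1,b)\ge(a+1)b\,g(a,b)$, and symmetrically for the other side. Taking expectations,
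$$\kappa^+(n+1)\ge\kappa^+(n)+\sum_{\text{splits}}\Bigl(\frac an\,b+\frac bn\,a\Bigr)g(a,b)=\frac{n+2}{n}\,\kappa^+(n).$$
This says that $h(n+1)\ge h(n)$. Therefore, for $n=a+b$,
$$ab\,g^+(a,b)\ge h(n)\bigl(n(n+1)-a(a+1)-b(b+1)\bigr)=2ab\,h(n).$$
The upper bound in item 3 follows from $\kappa^+\ge0$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:enc}(a)]
Take $M$ from Lemma~\ref{lem:decomp}. Let the blocks be cliques of size $M$, and put $w_{uv}$ edges between $V_u$ and $V_v$. Since $m<M$, these $m$ edges can be chosen to form a matching.

Suppose that in an optimal tree some block is not a cluster. Descending from the root, we find a cluster that is a union of $j\ge2$ blocks and whose split separates two vertices of one block. Let $G'$ be the graph it induces, let $T$ be its subtree, and put $N=jM$. Then $T$ is optimal for $G'$. By item 1 of Lemma~\ref{lem:decomp}, every tree $T^*$ of $G'$ satisfies
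$$\cost_g(G',T^*)=C-\cost_{g^-}(\overline{G'},T^*)+\cost_{g^+}(G',T^*),$$
where $C$ does not depend on $T^*$.

For $T$, the middle term is nonnegative because $g^-\le0$. The root split cuts at least $M-1$ edges, and $g^+\ge0$. So the cost of $T$ is at least $C+2(M-1)h(N)$.

Now let $T^*$ have every block as a cluster. Non-edges are cut only at splits whose sides are multiples of $M$, so the middle term vanishes. Edges inside blocks cost nothing under $g^+$, since $h(M)=0$. Each matching edge costs at most $N(N+1)h(N)/M^2\le j(j+1)h(N)$. As $h(N)>0$ and
$$m\,j(j+1)\le\tfrac32r^2m<2L\le2(M-1),$$
the tree $T^*$ is cheaper than $T$, a contradiction.

So every block is a cluster. The cost of such a tree is a constant plus $\cost_{g_M}(w,\tau)$, where $\tau$ is the tree on the blocks and $g_M(a,b)=g(Ma,Mb)$. The function $g_M$ is admissible, with clique costs $(\kappa(Mn)-n\kappa(M))/M^2$. Hence every transversal of an optimal tree induces a tree that is optimal for $w$ under $g_M$.
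\end{proof}

\subsection{Bipartite and Split Graphs}

\begin{proof}[Proof of Lemma~\ref{lem:enc}(b)]
Take the $r$ elements as \emph{centers}. For each pair $uv$, add $w_{uv}$ \emph{connectors} adjacent to $u$ and $v$. In the split case, also make the centers a clique. Call the graph so far the \emph{core}, and let it have $n_0$ vertices and $m_0$ edges. Finally, give each center $u$ a block $V_u$ of $\Lambda=10k\,n_0m_0$ \emph{pendant} vertices adjacent only to $u$. The result $G$ is bipartite or split, respectively, and the blocks cover enough of it.

Let $T$ be an HC-tree of $G$, and let $\tau$ be the tree it induces on the centers. A pendant $x\in V_u$ is \emph{astray} if the smallest cluster containing $u$ and $x$ contains another center. Suppose $a$ pendants are astray. We bound $\rev(G,T)$ according to the number of pendants in a triple. Triples with three pendants contribute nothing, and triples with none contribute at most $n_0m_0$.

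\emph{Two pendants.} A pair $x\in V_u$, $z\in V_v$ contributes $[ux|z]+[vz|x]$. This is at most $1$ if $u=v$, and at most $2$ otherwise. If $v\ne u$ lies in the smallest cluster containing $u$ and $x$, then $ux|z$ implies $vx|z$, so the contribution is at most $1$. Each astray pendant lies in at least $\Lambda$ such deficient pairs. The total is therefore at most $K_2-a\Lambda/2$, where $K_2=r\binom\Lambda2+2\binom r2\Lambda^2$.

\emph{One pendant.} An astray pendant contributes at most $n_0+m_0$. Let $x\in V_u$ not be astray. Then $ux|v$ holds for the $r-1$ other centers $v$. An edge $vv'$ between centers contributes $[vv'|u]$, read as $0$ if $u\in\{v,v'\}$. In the split case these terms sum to $\binom r3$ over all $u$ and $vv'$. A connector $y$ with neighbors $v,v'$ contributes
$$[ux|y]+[vy|x]+[v'y|x]\le
\begin{cases}
2+[vv'|u]&\text{if }u\notin\{v,v'\},\\
1+[v'y|v]&\text{if }u=v,\\
1+[vy|v']&\text{if }u=v'.
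\end{cases}$$
The first case holds because $vy|x$ and $v'y|x$ together imply $vv'|x$. In the second, $vx|y$ and $vy|x$ exclude each other, and $v'y|x$ implies $v'y|v$ since $x$ is not astray. The third is symmetric. As $v'y|v$ and $vy|v'$ exclude each other, these bounds sum over $u$ to at most $2r-1+|\{u:vv'|u\}|$. So triples with one pendant contribute at most
$$\Lambda\bigl(K_1+\rev(w,\tau)\bigr)+a(n_0+m_0),$$
where $K_1=r(r-1)+m(2r-1)$, plus $\binom r3$ in the split case.

For comparison, let $\tau^*$ be optimal for $w$. Above each center attach first its pendants and then some of its connectors, one at a time, so that every connector is used once. Combine these trees according to $\tau^*$. The resulting tree attains both bounds with $a=0$ and $\tau=\tau^*$. Hence, if $T$ is optimal,
$$a\,(\Lambda/2-n_0-m_0)+\Lambda\bigl(\rev(w,\tau^*)-\rev(w,\tau)\bigr)\le n_0m_0 .$$
By integrality and the choice of $\Lambda$, this forces $a=0$ and makes $\tau$ optimal. With no pendant astray, every transversal of the blocks induces $\tau$.
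\end{proof}

\subsection{Complements without Short Odd Cycles}

We blow up the encoding from (a), and thin out its non-edges with a pseudorandom Cayley graph. Using power sums to exclude short cycles from such graphs is a known idea; compare~\cite{Alo94}.

\begin{proof}[Proof of Lemma~\ref{lem:enc}(c)]
Let $G_0$ be the encoding from (a), with vertex set $[n_0]$. Choose a prime $p$ between $(2k\ell n_0^3)^2$ and twice that number. Put $X=\mathbb F_p^\ell$, $Q=|X|$ and $S=\{(t,t^2,\dots,t^\ell):t\ne0\}$. The graph $G$ has vertex set $[n_0]\times X$. Its \emph{non-edges} are the pairs $(i,x),(j,y)$ for which $i<j$, $ij$ is a non-edge of $G_0$, and $y-x\in S$. Its blocks are the sets $V_u\times X$.

A cycle of length at most $\ell$ in $\overline G$ gives an equality between a sum of $a$ elements of $S$ and a sum of $b$ elements of $S$, where $a+b$ is the length. Pad both lists of parameters $t$ with zeros to length $\ell$. Their first $\ell$ power sums agree and $p>\ell$, so by Newton's identities they are equal as multisets. Hence $a=b$, and the cycle is even.

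Weil's bound~\cite{Wei48} states that $|\sum_{t\in\mathbb F_p}e^{2\pi\mathrm i f(t)/p}|\le(\deg f-1)\sqrt p$ for a polynomial $f$ with $1\le\deg f<p$. The matrix $[y-x\in S]$ is diagonalized by the characters of $X$, so its nontrivial eigenvalues have modulus at most $\lambda=\ell\sqrt p$. With $\rho=(p-1)/Q$, it follows that for all $A,B\subseteq X$,
\begin{equation}\label{eq:mix}
\Bigl|\,|\{(x,y)\in A\times B:y-x\in S\}|-\rho|A||B|\,\Bigr|\le\lambda\sqrt{|A||B|}.
\end{equation}

Let $G^*$ be obtained from $G_0$ by replacing each vertex $i$ by the class $\{i\}\times X$ of true twins. Fix an HC-tree $T$ and a vertex $z$. The pairs $xy$ with $xy|z$ are those inside one of the disjoint clusters hanging off the path from $z$ to the root. For a non-edge $ij$ of $G_0$, apply~\eqref{eq:mix} to the intersections of each of these clusters with the classes of $i$ and $j$. By Cauchy--Schwarz, the errors add up to at most $\lambda Q$. Summing over $z$ and $ij$ gives
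$$\Bigl|\frac{\bad(G,T)}{\rho Q^3}-\frac{\bad(G^*,T)}{Q^3}\Bigr|\le\frac{n_0^3\lambda}{2(p-1)}\le\frac1{2k}.$$

Let $b^*$ be the minimum number of bad triples for $G_0$. Expanding an optimal tree of $G_0$ gives a tree with $Q^3b^*$ bad triples in $G^*$. So an optimal tree $T$ of $G$ has $\bad(G^*,T)\le Q^3(b^*+1/k)$. For a random transversal $R$ of the twin classes, Property~\ref{prop:twins} now gives $\mathbb E\,\bad(G_0,T_R)\le b^*+1/k$. The variable $\bad(G_0,T_R)$ is an integer and is at least $b^*$. Thus $T_R$ is optimal for $G_0$ with probability at least $1-1/k$.

A random transversal of the blocks of $G$ can be sampled by choosing $R$ and then a random transversal of the blocks of $G_0$. Whenever $T_R$ is optimal for $G_0$, the proof of (a) shows that the induced tree is optimal for $w$.
\end{proof}

\section{Conclusion}

Cographs are the one hard case of Theorem~\ref{thm:dichotomy} for which we have proved NP-completeness but not the one-third barrier, and we leave open whether the barrier holds there. We also do not know whether the classification extends from DC to every admissible objective, as Lemma~\ref{lem:join} depends on the exact form of DC. Finally, Theorems~\ref{thm:easy} and~\ref{thm:cographs} place joins of independent sets and joins of cluster graphs on opposite sides of the boundary. It would be interesting to locate that boundary among all hereditary classes of cographs.

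\begin{thebibliography}{99}

\bibitem{Ale92} V.~E. Alekseev. Range of values of entropy of hereditary classes of graphs. \emph{Diskretnaya Matematika}, 4(2), 1992.

\bibitem{Alo94} N.~Alon. Explicit Ramsey graphs and orthonormal labelings. \emph{Electronic Journal of Combinatorics}, 1, 1994.

\bibitem{AT26} K.~Ando and R.~Tsukuba. Characterizing admissible objective functions for hierarchical clustering. arXiv:2604.23628, 2026.

\bibitem{BKS95} R.~Beigel, M.~Kummer, and F.~Stephan. Approximable sets. \emph{Information and Computation}, 120(2), 1995.

\bibitem{BT97} B.~Bollob\'as and A.~Thomason. Hereditary and monotone properties of graphs. In \emph{The Mathematics of Paul Erd\H{o}s II}. Springer, 1997.

\bibitem{CC17} M.~Charikar and V.~Chatziafratis. Approximate hierarchical clustering via sparsest cut and spreading metrics. In \emph{SODA}, 2017.

\bibitem{CM23} V.~Chatziafratis and K.~Makarychev. Triplet reconstruction and all other phylogenetic CSPs are approximation resistant. In \emph{FOCS}, 2023.

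\bibitem{CKMM19} V.~Cohen-Addad, V.~Kanade, F.~Mallmann-Trenn, and C.~Mathieu. Hierarchical clustering: Objective functions and algorithms. \emph{Journal of the ACM}, 66(4), 2019. Theorem numbering as in arXiv:1704.02147.

\bibitem{Das16} S.~Dasgupta. A cost function for similarity-based hierarchical clustering. In \emph{STOC}, 2016.

\bibitem{FLN00} U.~Feige, M.~Langberg, and K.~Nissim. On the hardness of approximating NP witnesses. In \emph{APPROX}, 2000.

\bibitem{GJ79} M.~R. Garey and D.~S. Johnson. \emph{Computers and Intractability}. Freeman, 1979.

\bibitem{HBBPT21} S.~H{\o}gemo, B.~Bergougnoux, U.~Brandes, C.~Paul, and J.~A. Telle. On Dasgupta's hierarchical clustering objective and its relation to other graph parameters. arXiv:2105.12093, 2021.

\bibitem{HPT20} S.~H{\o}gemo, C.~Paul, and J.~A. Telle. Hierarchical clusterings of unweighted graphs. arXiv:2008.03061, 2020.

\bibitem{KKTW01} D.~Kr\'al', J.~Kratochv\'il, Z.~Tuza, and G.~J. Woeginger. Complexity of coloring graphs without forbidden induced subgraphs. In \emph{WG}, 2001.

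\bibitem{KS99} R.~Kumar and D.~Sivakumar. Proofs, codes, and polynomial-time reducibilities. In \emph{IEEE Conference on Computational Complexity}, 1999.

\bibitem{MW17} B.~Moseley and J.~R. Wang. Approximation bounds for hierarchical clustering: Average linkage, bisecting $k$-means, and local search. In \emph{NeurIPS}, 2017.

\bibitem{MSW18} V.~Moulton, A.~Spillner, and T.~Wu. UPGMA and the normalized equidistant minimum evolution problem. \emph{Theoretical Computer Science}, 2018. arXiv:1704.00497.

\bibitem{Ogi95} M.~Ogihara. Polynomial-time membership comparable sets. \emph{SIAM Journal on Computing}, 24(5), 1995.

\bibitem{RP16} A.~Roy and S.~Pokutta. Hierarchical clustering via spreading metrics. In \emph{NeurIPS}, 2016.

\bibitem{WW18} D.~Wang and Y.~Wang. An improved cost function for hierarchical cluster trees. arXiv:1812.02715, 2018.

\bibitem{Wei48} A.~Weil. On some exponential sums. \emph{Proceedings of the National Academy of Sciences}, 34, 1948.

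\end{thebibliography}

\end{document}
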